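\documentclass[12pt, letterpaper]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\allowdisplaybreaks

\begin{document}
\title{Cyclic costs with comparable marginals and a superposition principle for closed paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the value of the multi-marginal transport problem with cost $\sum_{k=1}^{m-1}|x_k-x_{k+1}|^2+|x_m-F(x_1)|^2$ on $\R^n$, uniformly in $m$ and in the limit $m=\infty$, which is Brenier's least action problem with a moving density. We assume that the time average of the marginals is at most $K$ times each of them, the law of $F(x_1)$ included. Up to a factor which is linear in $K$ and independent of $m$, $n$ and $F$, the value is then the sum of two relaxations: one without the endpoint condition, and one with a single averaged marginal constraint. A closed curve of finite energy in Wasserstein space which satisfies the assumption is a superposition of closed paths, with mean action at most $(1+\sqrt K)^2$ times its energy. For $n\geq2$ this factor cannot be lowered below $K$.

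We deduce an explicit two-sided estimate for densities bounded above and below on a bounded convex domain. For a curve of finite energy whose measures are uniformly comparable and bounded below on some ball, we show that all endpoint conditions can be met with finite action exactly when a Poincar\'e inequality holds. Finally, for densities on a cube which are bounded above and below and have small local oscillation, we extend the lifting theorem from cycles to all graphs and to Sobolev maps.
\end{abstract}

\section{INTRODUCTION}

Let $\mu^1,\ldots,\mu^m$ be probability measures on $\R^n$, let $F:\R^n\to\R^n$ be a Borel map, and put $\mu^{m+1}=F_\sharp\mu^1$. All these measures are assumed to have finite second moments. The multi-marginal Kantorovich problem with cyclic cost is
\begin{equation}\label{KP}\tag{KP}
C_m=\inf\bigg\{\int\Big(\sum_{k=1}^{m-1}|x_k-x_{k+1}|^2+|x_m-F(x_1)|^2\Big)d\gamma:\ \gamma\in\Pi(\mu^1,\ldots,\mu^m)\bigg\},
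\end{equation}
where $\Pi$ denotes the set of measures with the given marginals. Thus $mC_m$ is the least kinetic action of a system of particles which has distribution $\mu^k$ at the $k$-th time step, and in which the particle starting at $x$ must finish at $F(x)$. When $F$ is the identity, every trajectory must be closed.

Pass and Vargas-Jim\'enez \cite{PV} studied this problem for marginals which are all different. For $F=Id$ and $m=4$ they proved that the solution is unique and induced by a map, provided $\mu^1$ and $\mu^4$ are absolutely continuous. For $m\geq5$ they found solutions which are not induced by maps. These phenomena are caused by the last term of the cost. Without it, one solves the problem by chaining two marginal optimal plans. Our subject is the price of this last term when $m$ is large. There are two evident lower bounds,
\begin{equation}\label{lower}
C_m\geq\sum_{k=1}^mW_2^2(\mu^k,\mu^{k+1})\qquad\text{and}\qquad C_m\geq\frac1m\int|F(x)-x|^2d\mu^1,
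\end{equation}
where $W_2$ is the quadratic Wasserstein distance. The difficulty is to find upper bounds which do not deteriorate with $m$.

For $m=\infty$ the marginals form a curve $(\mu_t)_{t\in[0,1]}$, and two special cases are classical. If the endpoints of the paths are free, the superposition principle of Ambrosio, Gigli and Savar\'e \cite{AGS} and Lisini \cite{Lisini} says that the least action equals the energy of the curve in Wasserstein space. If the curve is constant and equal to Lebesgue measure on a domain, the problem is Brenier's model of an incompressible fluid \cite{Brenier89}. Flows of finite action exist on the torus, the cube, and Lipschitz measure preserving images of the cube \cite{Brenier89,AF}. Shnirelman \cite{Shnirelman} bounded the action by a power of $\|F-Id\|_{L^2}$, and Schiffer and Zizza \cite{SZ} obtained the optimal power for volume preserving diffeomorphisms of a cube of dimension at least three.

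Much less is known when both a moving density and the endpoints are prescribed. Brenier \cite{Brenier03} asked whether the superposition principle extends to parameter spaces other than an interval. Lavenant \cite{Lav19} showed that it does not: the measures $\frac12(\delta_{\sqrt z}+\delta_{-\sqrt z})$ admit no continuous selection as $z$ goes around the unit circle. See \cite{Lav24} for the general theory of such liftings, and \cite{LA} for the related problem of coupling many measures at once.

In this paper we assume that the time average $\bar\mu$ of the marginals satisfies
\begin{equation}\label{H}\tag{H}
\bar\mu\leq K\mu_t\qquad\text{for every time }t.
\end{equation}
This requires neither absolute continuity nor any connectedness of the support. Under \eqref{H} we prove a superposition principle for closed curves (Theorem \ref{thm:closed}): a closed curve of finite energy lifts to closed paths, and the action exceeds the energy by a factor of at most $(1+\sqrt K)^2$. For finite $m$ and $F=Id$, the first bound in \eqref{lower} is sharp up to the factor $8K$. The dimension plays no role, and the constant $(1+\sqrt K)^2$ is asymptotically optimal as $K\to\infty$.

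For a general endpoint condition, we prove under \eqref{H} that the marginal constraints may be replaced by a single constraint on their time average, at the price of adding the energy of the curve and losing a factor of order $K$ (Theorem \ref{thm:ends}). This has two consequences. First, if $\mu^1,\ldots,\mu^{m+1}$ have densities bounded above and below on a bounded convex domain, then \eqref{lower} contains the only obstructions:
\begin{equation}\label{explicit}
C_m\asymp\sum_{k=1}^mW_2^2(\mu^k,\mu^{k+1})+\frac1m\int|F(x)-x|^2d\mu^1,
\end{equation}
with constants depending only on the domain and the density bounds. Second, we characterize the open sets of finite volume and second moment on which Brenier's problem has finite action for every endpoint coupling, with paths allowed in the closure of the set. They are those which satisfy an $L^2$--$L^1$ Poincar\'e inequality for smooth functions on $\R^n$. The same criterion holds for a class of moving densities (Corollary \ref{cor:poincare}).

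It is natural to ask for the same results when the cycle is replaced by an arbitrary graph, as in \cite{PV2}, or by a domain in $\R^d$, as in Brenier's question. We obtain the analogue of the closed curve theorem for densities on a cube which are bounded above and below and have small local oscillation (Theorem \ref{thm:section}). This covers every equicontinuous family of densities with a common positive lower bound. We do not know whether the oscillation condition can be removed.

Several ideas are borrowed. Joining paths into a stationary bi-infinite trajectory goes back to Smirnov \cite{Smirnov}. Carrying fluid through pipes laid along prescribed routes is the strategy of \cite{SZ}, and traffic intensities come from \cite{CJS}. Section \ref{sec:graphs} uses F\"ollmer's process \cite{Follmer}, driven by one Brownian motion for all measures, as in \cite{EMZ,MS}. Our results concern optimal values and the existence of lifts; we make no claim about the Monge structure of minimizers.

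Section \ref{sec:prelim} contains definitions and three lemmas. Closed paths are treated in Section \ref{sec:closed}, general endpoint conditions in Section \ref{sec:ends}, and other parameter spaces in Section \ref{sec:graphs}. The last section contains counterexamples.

\section{DEFINITIONS AND PRELIMINARIES}\label{sec:prelim}

We treat discrete and continuous time together. For $2\leq m<\infty$, let $\T=\{0,\frac1m,\ldots,1\}$, and let $[s]$ be the point of $\frac1m\Z$ nearest to $s\in\R$, with ties rounded up. For $m=\infty$, let $\T=[0,1]$ and $[s]=s$. A \emph{path} is a continuous map $\omega:\T\to\R^n$. Its action is
$$A(\omega)=m\sum_{k=1}^{m}\big|\omega(\tfrac km)-\omega(\tfrac{k-1}m)\big|^2\qquad\text{or}\qquad A(\omega)=\int_0^1|\dot\omega|^2dt,$$
the latter being $+\infty$ outside $H^1$. For a measure $P$ on paths, we write $P_t$ for its marginal at time $t$, and set $\bar P=\int_0^1P_{[t]}\,dt$ and $A(P)=\int A\,dP$.

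A \emph{curve} is a $W_2$-continuous family $\bmu=(\mu_t)_{t\in\T}$ of probability measures with finite second moments. We set $\bar\mu=\int_0^1\mu_{[t]}\,dt$. The \emph{energy} $\cW(\bmu)$ is defined like $A$, with the distance $W_2$ in place of the Euclidean one. For $m=\infty$ it is the integral of the squared metric derivative.

\begin{definition}
A \emph{lift} of $\bmu$ is a probability measure $P$ on paths with $P_t=\mu_t$ for all $t\in\T$. For $\eta\in\Pi(\mu_0,\mu_1)$, let $\cE(\bmu,\eta)$ be the infimum of $A(P)$ over the lifts under which $(\omega(0),\omega(1))$ has law $\eta$. If $\mu_0=\mu_1$, let $\cE^\circ(\bmu)$ be the infimum over the lifts concentrated on closed paths.
\end{definition}

With $\mu_{k/m}=\mu^{k+1}$ and $\eta=(Id,F)_\sharp\mu^1$, we have $\cE(\bmu,\eta)=mC_m$. The infima are attained when finite, since $A$ is lower semicontinuous and lifts of bounded action form a tight set.

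We use the superposition principle in the following form; see \cite[Theorems 8.2.1 and 8.3.1]{AGS} and \cite{Lisini}.

\begin{theorem}\label{thm:AGS}
The minimum of $A(P)$ over all lifts of $\bmu$ is $\cW(\bmu)$. If $m=\infty$ and $\cW(\bmu)<\infty$, there is a Borel vector field $v$ with
$$\partial_t\mu_t+\operatorname{div}(v_t\mu_t)=0,\qquad\int_0^1\!\!\int|v_t|^2d\mu_t\,dt=\cW(\bmu).$$
Conversely, if a curve solves this equation with a field $v\in L^2(d\mu_t\,dt)$, it has a lift concentrated on absolutely continuous solutions of $\dot\omega=v_t(\omega)$.
\end{theorem}

If the terminal marginal of one path measure is the initial marginal of another, we can concatenate them, making the two pieces conditionally independent given their common point. Repeating a closed sequence of such measures in both directions of time gives a process $X$ on $\frac1m\Z$, or on $\R$, whose law is periodic in time.

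The first lemma removes a static part from a curve.

\begin{lemma}\label{lem:remove}
Assume \eqref{H}. Put $a=\frac1{2K}$ and $\nu_t=(\mu_t-a\bar\mu)/(1-a)$. Then $\bar\nu=\bar\mu$ and $(1-a)\cW(\bnu)\leq2\cW(\bmu)$.
\end{lemma}

\begin{proof}
The first claim is immediate. Let $\sigma=a\bar\mu$, so that $\sigma\leq\frac12\mu_t$ for all $t$. We pass from $\mu_s-\sigma$ to $\mu_t-\sigma$ through $\frac12(\mu_s+\mu_t)-\sigma$. In each of the two steps we transport $\frac12\mu_s$ to $\frac12\mu_t$, and leave in place the nonnegative measure $\frac12\mu_s-\sigma$ or $\frac12\mu_t-\sigma$. Each step costs $\frac12W_2^2(\mu_s,\mu_t)$. The triangle inequality gives $(1-a)W_2^2(\nu_s,\nu_t)\leq2W_2^2(\mu_s,\mu_t)$.
\end{proof}

For a trajectory $X$ and an interval $J$, let $A(X;J)=\int_J|\dot X|^2$ if $m=\infty$. For finite $m$, let $A(X;J)$ be the sum of $m|X(\frac km)-X(\frac{k-1}m)|^2$ over the steps whose midpoints $\frac{2k-1}{2m}$ lie in $J$.

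\begin{lemma}\label{lem:repar}
Let $I$ be an interval with endpoints in $\T$, and let $S:I\to\R$ be $L$-Lipschitz. Suppose that $I$ splits into finitely many intervals on which $S$ is monotone, with ranges $[p_i,q_i]$. Then the action of $t\mapsto X([S(t)])$ on $I\cap\T$ is at most $(L+1)\sum_iA(X;(p_i,q_i])$.
\end{lemma}

\begin{proof}
For $m=\infty$, use $|\dot S|^2\leq L|\dot S|$ and change variables. For finite $m$, one time step of the new path is a sum of at most $L+1$ steps of $X$. They are the steps whose midpoint $c$ is such that $\mathbf 1_{\{S\geq c\}}$ takes different values at the two times. Apply the Cauchy--Schwarz inequality. On the $i$-th piece this indicator changes at most once, and only if $c\in(p_i,q_i]$.
\end{proof}

\begin{lemma}\label{lem:limit}
Let $\bmu$ be a curve on $[0,1]$ and $\bmu^{(m)}$ its restriction to $\{0,\frac1m,\ldots,1\}$. Then $\cW(\bmu^{(m)})\leq\cW(\bmu)$ and $\cE(\bmu^{(m)},\eta)\to\cE(\bmu,\eta)$ as $m\to\infty$.
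\end{lemma}

\begin{proof}
Restricting a path to the grid does not increase its action. This gives the first claim and $\cE(\bmu^{(m)},\eta)\leq\cE(\bmu,\eta)$. Conversely, take discrete lifts of bounded action and interpolate their paths linearly, which preserves the action. The resulting measures are tight on $C([0,1];\R^n)$. Every limit point has endpoint law $\eta$, and is a lift of $\bmu$ by continuity of $t\mapsto\mu_t$. Lower semicontinuity of $A$ completes the proof.
\end{proof}

\section{CLOSED PATHS}\label{sec:closed}

\begin{theorem}\label{thm:closed}
Let $\bmu$ satisfy \eqref{H} and $\mu_0=\mu_1$. Then
$$\cW(\bmu)\leq\cE^\circ(\bmu)\leq\begin{cases}8K\,\cW(\bmu)&\text{if }m<\infty,\\[2pt](1+\sqrt K)^2\,\cW(\bmu)&\text{if }m=\infty.\end{cases}$$
\end{theorem}

The idea is to set aside a small static multiple of $\bar\mu$ and lift what remains. Each particle follows this lift for most of the period and then quickly retraces its steps. If the moments of return are spread correctly, the returning particles have at all times the distribution that was set aside.

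\begin{proof}
The lower bound is part of Theorem \ref{thm:AGS}. Assume $\cW(\bmu)<\infty$.

\emph{1. Discrete time.} Take $a$ and $\bnu$ from Lemma \ref{lem:remove}, and let $b=1-a$. Concatenate copies of an optimal lift of $\bnu$ into a process $X$ whose law is $1$-periodic. Let $\tau$ be uniform on $[0,1)$ and independent of $X$. Let $S$ be the continuous $1$-periodic function with
$$S(t)=t\ \text{ on }[\tau,\tau+b],\qquad S(t)=\tau+\tfrac ba(\tau+1-t)\ \text{ on }[\tau+b,\tau+1].$$
The path $\omega(t)=X([S(t)])$ is closed.

Fix $t\in\T$, and let $e\in[0,1)$ be congruent to $\tau-t$ modulo $1$. Then $e$ is uniform. If $e\geq a$, then $S(t)\equiv t$ modulo $1$. If $e<a$, then $S(t)\equiv t+e+be/a=t+e/a$, which is uniform modulo $1$. Hence $\omega(t)$ has law $b\nu_t+a\bar\nu=\mu_t$.

During one period, $S$ runs through $(\tau,\tau+b]$ twice, and its Lipschitz constant is $b/a=2K-1$. Lemmas \ref{lem:repar} and \ref{lem:remove} give
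$$\EE A(\omega)\leq4K\,\EE A(X;(\tau,\tau+b])=4Kb\,\cW(\bnu)\leq8K\,\cW(\bmu).$$

\emph{2. Continuous time: the loops.} Here we choose the speed of return more carefully. Let
$$a=\frac1{K+\sqrt K},\qquad b=1-a,\qquad b\nu_t=\mu_t-a\bar\mu=\theta_t\mu_t,$$
where $\theta$ is a Borel function of $(t,x)$ with $1-aK\leq\theta\leq1$. Let $v$ be as in Theorem \ref{thm:AGS}, and extend $v$ and $\theta$ periodically in time. Since $\bar\mu$ is static, $\bnu$ solves the continuity equation with velocity $v/\theta$. Concatenating the corresponding lift, we obtain a process $X$ with $1$-periodic law such that $X(s)\sim\nu_s$ and $\dot X=(v_s/\theta_s)(X)$. Put
$$w(s)=\frac{ab}{\theta_s(X(s))},\qquad V(s)=\int_0^sw,\qquad N(s)=V(s)+bs,\qquad T=N(1).$$
The functions $V$ and $N$ are bi-Lipschitz. For every Borel $\phi\geq0$,
\begin{equation}\label{weight}
\EE\big[w(s)\phi(X(s))\big]=a\int\phi\,d\mu_s.
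\end{equation}
In particular $\EE T=1$.

For $r\in\R$, let $s_0=N^{-1}(r)$ and $s_1=N^{-1}(r+b)$, so that $s_0<s_1<s_0+1$. Define a $1$-periodic function $S_r$ by
$$S_r(t)=t\ \text{ on }[s_0,s_1],\qquad V(S_r(t))=r+b(1-t)\ \text{ on }[s_1,s_0+1].$$
The second formula gives the value $s_1$ at $t=s_1$ and the value $s_0$ at $t=s_0+1$. Thus $S_r$ is continuous, and it is bi-Lipschitz on each of the two intervals. Let $P$ be the image of the measure $dr\,d\mathbb P$ on $\{0\leq r<T\}$ under $(r,X)\mapsto X\circ S_r$. It is a probability measure on closed paths.

\emph{3. Continuous time: marginals and action.} For fixed $t$, the function
$$M_t(s)=V(s)+b\big(t+\lfloor s-t\rfloor\big)$$
is a distribution function of the measure $\lambda_t=w(s)\,ds+b\sum_{k\in\Z}\delta_{t+k}$, and $M_{t+1}=M_t$. If $t\in[s_0,s_1]$, then $M_t(t-)=N(t)-b\leq r\leq N(t)=M_t(t)$. If $t\in(s_1,s_0+1)$, then $-1<S_r(t)-t<0$, so $M_t(S_r(t))=r$. Therefore $r\mapsto S_r(t)$ is the generalized inverse of $M_t$, and it pushes Lebesgue measure forward to $\lambda_t$.

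Let $Z(s;X)\geq0$ be measurable, with $Z(s+1;X)=Z(s;X(\cdot+1))$. We claim that
\begin{equation}\label{palm}
\EE\int_0^TZ(S_r(t))\,dr=\EE\int_{(0,1]}Z\,d\lambda_t.
\end{equation}
By monotone convergence we may take $Z$ bounded. The number $c=M_t(0)$ is deterministic and $M_t(1)=c+T$, so the right side equals $\EE\int_c^{c+T}Z(S_r(t))\,dr$. Moreover $S_{r+T}(t;X)=1+S_r(t;X(\cdot+1))$. Hence the integrals over $r$ from $T$ to $T+c$ and from $0$ to $c$ have the same expectation. This proves \eqref{palm}.

Taking $Z(s)=\phi(X(s))$ and using \eqref{weight}, we find $P_t=a\bar\mu+b\nu_t=\mu_t$.

For almost every $t$, the squared speed of $X\circ S_r$ is $Z(S_r(t))$, where $Z(s)=|v_s/\theta_s|^2(X(s))$ if $s-t\in\Z$, and $Z(s)$ is this quantity times $b^2/w(s)^2$ otherwise. By \eqref{palm} and $b\nu_s=\theta_s\mu_s$, its mean is
$$\int\frac{|v_t|^2}{\theta_t}\,d\mu_t+\frac1a\int_0^1\!\!\int|v_s|^2d\mu_s\,ds.$$
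Integrating in $t$,
$$A(P)\leq\Big(\frac1{1-aK}+\frac1a\Big)\cW(\bmu)=(1+\sqrt K)^2\,\cW(\bmu).\qedhere$$
\end{proof}

\section{PRESCRIBED ENDPOINTS}\label{sec:ends}

We now allow any endpoint law, and the curve need not be closed. The next theorem turns a family of paths which respects the marginals only on average, and only up to a constant, into an exact lift.

\begin{theorem}\label{thm:ends}
Let $2\leq m\leq\infty$, let $\bmu$ satisfy \eqref{H}, and let $\eta\in\Pi(\mu_0,\mu_1)$. If $Q$ is a probability measure on paths with endpoint law $\eta$ and $\bar Q\leq\Lambda\bar\mu$, then
$$\cE(\bmu,\eta)\leq600\,K\Lambda\,\big(\cW(\bmu)+A(Q)\big).$$
In particular, if $\cR(\bar\mu,\eta)$ is the infimum of $A(Q)$ over the $Q$ with endpoint law $\eta$ and $\bar Q=\bar\mu$, then
$$\tfrac12\big(\cW(\bmu)+\cR(\bar\mu,\eta)\big)\leq\cE(\bmu,\eta)\leq600\,K\big(\cW(\bmu)+\cR(\bar\mu,\eta)\big).$$
\end{theorem}

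The proof rests on a motion on the real line. Unit masses sit at the points $-t+2\Z$, in a thin uniform background. We want to pass the content of each mass to the next one, and to return every particle of the background to its starting point.

\begin{lemma}\label{lem:conveyor}
Let $0<\alpha\leq1$, and let $I=[t_0,t_1]$ have length at least $\frac13$. There are functions $S_r:I\to\R$, $r\in[0,1+\alpha]$, continuous in $t$ and Borel in $r$, such that:
\begin{enumerate}
\item For $r\leq1$, $S_r(t_0)=-t_0$ and $S_r(t_1)=2-t_1$. For $r>1$, $S_r(t_1)=S_r(t_0)$.
\item For each $t$, the image of Lebesgue measure under $r\mapsto S_r(t)$ modulo $2$ is $\delta_{-t}+\alpha\,\mathrm{Unif}$, where $\mathrm{Unif}$ is the uniform probability on $\R/2\Z$.
\item Each $S_r$ is $(24/\alpha-1)$-Lipschitz. It has at most four monotone pieces, each with range of length at most $2$.
\end{enumerate}
\end{lemma}

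\begin{proof}
Define $\zeta(r)=0$ on $[0,1]$ and $\zeta(r)=2(r-1)/\alpha$ on $[1,1+\alpha]$, and extend it by $\zeta(r+1+\alpha)=\zeta(r)+2$. For $t_0\leq t\leq t_0+\frac16$, put
$$S_r(t)=\zeta\big(r+6(1+\alpha)(t-t_0)\big)-t.$$
The slope is $-1$ or $12(1+\alpha)/\alpha-1$. Property 2 holds because translations preserve Lebesgue measure on $\R/(1+\alpha)\Z$. At time $t_0+\frac16$, every $S_r$ has increased by $\frac{11}6$.

After this time, put $S_r(t)=2-t$ for $r\leq1$. For $r>1$, let $S_r$ have slope $-11$ until time $t_0+\frac13$, and then stay constant. These last particles are uniformly distributed modulo $2$ and move rigidly, so property 2 persists. The successive directions of motion are down, up, down for $r\leq1$, and up, down, up, down for $r>1$. Properties 1 and 3 follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ends}]
Every lift $P$ satisfies $\bar P=\bar\mu$ and $A(P)\geq\cW(\bmu)$, which gives the lower bound. For the upper bound, assume that $\cW(\bmu)$ and $A(Q)$ are finite, and note that $\Lambda\geq1$.

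By Lemma \ref{lem:remove} and Theorem \ref{thm:AGS}, $\bmu$ has a lift $P$ with $A(P)\leq2\cW(\bmu)$ which dominates the measure on constant paths with marginal $\bar\mu/(2K)$. Concatenate $Q$ and the time reversal of $P$ alternately. This gives a process $X$ with $2$-periodic law such that $X|_{[0,1]}$ has law $Q$, while
$$\omega(t)=X(-t)\qquad\text{and}\qquad\omega'(t)=X(2-t),\qquad t\in\T,$$
both have law $P$. The pair $(\omega(0),\omega'(1))=(X(0),X(1))$ has law $\eta$. Put
$$B=A(P)+A(Q),\qquad\beta=\tfrac12(\bar\mu+\bar Q),\qquad\alpha=\frac1{2K\Lambda}.$$
Then $B$ is the mean action of $X$ over one period, and $\beta$ is the law of $X([s])$ for $s$ uniform on a period. Also $\alpha\beta\leq\bar\mu/(2K)$.

Split $[0,1]$ at a point of $\T$ into two intervals $I_1,I_2$ of length at least $\frac13$. Apply Lemma \ref{lem:conveyor} on $I_i$. Let $G^i$ and $L^i$ be the images of $dr\,d\mathbb P$ under $(r,X)\mapsto X([S_r(\cdot)])$, for $r\leq1$ and $r>1$ respectively. Thus $G^i$ is a probability measure on paths which lead from $\omega$ at the start of $I_i$ to $\omega'$ at its end. The measure $L^i$ has mass $\alpha$ and is carried by closed paths, whose base points have distribution $\alpha\beta$. By property 2,
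\begin{equation}\label{balance}
G^i_t+L^i_t=\mu_t+\alpha\beta\qquad\text{for }t\in I_i\cap\T.
\end{equation}
By property 3 and Lemma \ref{lem:repar},
\begin{equation}\label{conveyorcost}
A(G^i)+A(L^i)\leq(1+\alpha)\,\frac{24}{\alpha}\,4B\leq288K\Lambda B.
\end{equation}

For $\{i,j\}=\{1,2\}$, consider the random path which equals $\omega$ before $I_i$, equals $X([S_r(\cdot)])$ on $I_i$, and equals $\omega'$ after $I_i$. Here $r$ is uniform on $[0,1]$ and independent of $X$. This path has endpoint law $\eta$. Its restriction to $I_j$ has the same law as the restriction of $P$, and so this law dominates the measure on constant paths with marginal $\alpha\beta$. Let $\chi\leq1$ be the density of the latter measure with respect to the former. With conditional probability $\chi$, replace the constant restriction to $I_j$ by a closed path with the same base point, drawn from the disintegration of $L^j$. Let $P^i$ be the law of the result.

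The endpoint law of $P^i$ is still $\eta$. Its marginals are $G^i_t$ on $I_i$, and $\mu_t-\alpha\beta+L^j_t$ on $I_j$. By \eqref{balance}, $\frac12(P^1+P^2)$ is a lift of $\bmu$. By \eqref{conveyorcost}, its action is at most
$$A(P)+288K\Lambda B\leq600K\Lambda\big(\cW(\bmu)+A(Q)\big).\qedhere$$
\end{proof}

\begin{remark}
Only the metric of $\R^n$ was used in this proof and in the first step of the proof of Theorem \ref{thm:closed}, and that step also works for $m=\infty$. Since the first assertion of Theorem \ref{thm:AGS} holds in every complete separable metric space \cite{Lisini}, so do Theorem \ref{thm:ends} and the bound $\cE^\circ\leq8K\cW$.
\end{remark}

The following corollary contains \eqref{explicit}. For a constant curve and $m=\infty$, it is the analogue for generalized flows of the sharp Shnirelman inequality of \cite{SZ}.

\begin{corollary}\label{cor:convex}
Let $D\subset\R^n$ be bounded, open and convex, with normalized Lebesgue measure $\mathcal L_D$. Suppose $K^{-1}\mathcal L_D\leq\mu_t\leq K\mathcal L_D$ for all $t\in\T$. Then, for all $2\leq m\leq\infty$ and $\eta\in\Pi(\mu_0,\mu_1)$,
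$$\frac12\Big(\cW(\bmu)+\int|x-y|^2d\eta\Big)\leq\cE(\bmu,\eta)\leq C(D,K)\Big(\cW(\bmu)+\int|x-y|^2d\eta\Big).$$
\end{corollary}

\begin{proof}
Write $\delta^2=\int|x-y|^2d\eta$. The lower bound follows from $|\omega(1)-\omega(0)|^2\leq A(\omega)$. For the upper bound, we first construct a suitable $Q$ in continuous time.

Draw $(x,y)$ from $\eta$. If $x=y$, use the constant path. Otherwise, put $\kappa=|x-y|/\operatorname{diam}D$, and draw $z$ uniformly from $(1-\kappa)\frac{x+y}2+\kappa D\subset D$. Let $\gamma$ be the broken line $xzy$, and let $\ell\leq3|x-y|$ be its length.

The set from which $z$ is drawn lies in the ball of radius $\frac32|x-y|$ about $x$, and fills a fraction of that ball which depends only on $D$. The same is true about $y$. Hence, for every Borel $g\geq0$ vanishing outside $D$,
$$\EE\Big[\int_\gamma g\,ds\ \Big|\ x,y\Big]\leq C|x-y|\big(Mg(x)+Mg(y)\big),$$
where $M$ is the Hardy--Littlewood maximal operator. The maximal inequality gives $\EE\int_\gamma g\,ds\leq C\delta\|g\|_{L^2(\mathcal L_D)}$. So there is a finite Borel function $\iota\geq0$, the traffic intensity, with
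$$\EE\int_\gamma g\,ds=\int g\,\iota\,d\mathcal L_D,\qquad\|\iota\|_{L^2(\mathcal L_D)}\leq C\delta.$$

Travel along $\gamma$ with speed $\iota+\ell$, and then wait at $y$. The journey takes time at most $1$, and its mean action is
$$\EE\int_\gamma(\iota+\ell)\,ds\leq\|\iota\|^2_{L^2(\mathcal L_D)}+9\delta^2.$$
The mean time spent travelling in a Borel set $E$ is at most $\int_{E\cap\{\iota>0\}}\iota^{-1}\iota\,d\mathcal L_D\leq\mathcal L_D(E)$. The time-averaged marginal of this random path $\omega$ is therefore at most $\mathcal L_D+\mu_1$.

Extend $\omega$ by constants outside $[0,1]$, and replace it by $t\mapsto\omega(2t-U)$, with $U$ independent and uniform on $[0,1]$. This keeps the endpoints and doubles the action. Every marginal is now at most $\mathcal L_D+\mu_0+2\mu_1\leq4K^2\bar\mu$. Restrict to $\T$ and apply Theorem \ref{thm:ends}, noting that \eqref{H} holds with constant $K^2$.
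\end{proof}

Our second application settles when the continuous problem is solvable for all endpoint laws. Brenier's model on an open set is the case where every $\mu_t$ is normalized Lebesgue measure on that set.

\begin{corollary}\label{cor:poincare}
Let $m=\infty$. Suppose that $\mu_s\leq K\mu_t$ for all $s,t$, and that $\mu_0$ dominates a positive multiple of Lebesgue measure on some ball. The following are equivalent:
\begin{enumerate}
\item $\cE(\bmu,\eta)$ is bounded over all $\eta\in\Pi(\mu_0,\mu_1)$.
\item $\cE(\bmu,\mu_0\otimes\mu_1)<\infty$.
\item $\cW(\bmu)<\infty$, and there is a constant $C$ such that, for all $f\in C_c^\infty(\R^n)$,
\begin{equation}\label{poincare}
\int\Big|f-\int f\,d\mu_0\Big|\,d\mu_0\leq C\|\nabla f\|_{L^2(\mu_0)}.
\end{equation}
\end{enumerate}
\end{corollary}

\begin{proof}
Clearly 1 implies 2. Assume 2, and let $P$ be a lift of finite action with independent endpoints. Then $\cW(\bmu)<\infty$, and the left side of \eqref{poincare} is at most
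$$K\int|f(\omega(1))-f(\omega(0))|\,dP\leq K\sqrt{A(P)}\,\|\nabla f\|_{L^2(\bar\mu)}\leq K^{3/2}\sqrt{A(P)}\,\|\nabla f\|_{L^2(\mu_0)}.$$

Assume 3, and let $\beta$ be the uniform probability on the ball. For $i=0,1$, both $\beta$ and $\mu_i$ are bounded by multiples of $\mu_0$, and $\mu_0\leq K\mu_i$. So \eqref{poincare} gives $|\int f\,d(\beta-\mu_i)|\leq C\|\nabla f\|_{L^2(\mu_i)}$. By the Riesz representation theorem, there is a field $j_i\in L^2(\mu_i)$ with $\int f\,d(\beta-\mu_i)=\int\nabla f\cdot j_i\,d\mu_i$.

As in \cite{Peyre}, consider the curve $(1-t)^2\mu_i+(1-(1-t)^2)\beta$. It solves the continuity equation with flux $2(1-t)j_i\mu_i$, and the mean squared speed is at most $4\|j_i\|^2_{L^2(\mu_i)}$. Let $Q^i$ be a lift given by Theorem \ref{thm:AGS}.

Now draw $(x,y)$ from any $\eta$. Follow $Q^0$ from $x$ to a point $x'$, and $Q^1$ from $y$ to a point $y'$. Both $x'$ and $y'$ have law $\beta$. Draw an independent point $z$ from $\beta$. The marginals of the segments $x'z$ and $zy'$, travelled at constant speed, are at most $2^n\beta$. Joining the four pieces in the order $x,x',z,y',y$ and rescaling time, we get a measure $Q$ with endpoint law $\eta$ and $\bar Q\leq\Lambda\bar\mu$. Both $\Lambda$ and $A(Q)$ are bounded independently of $\eta$, and Theorem \ref{thm:ends} gives 1.
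\end{proof}

\section{OTHER PARAMETER SPACES}\label{sec:graphs}

The preceding proofs use the fact that time is one dimensional. To treat all graphs at once, we look for a single coupling of a whole class of measures which is nearly optimal for every pair. Bi-Lipschitz transport maps from a fixed measure are not available for this purpose, since even a continuous positive density need not be the Jacobian of such a map \cite{BK,McMullen}.

For $0<r\leq\infty$, let $\mathcal D(K,\varepsilon,r)$ be the set of probability measures on $[0,1]^n$ with a density satisfying
$$K^{-1}\leq\rho\leq K,\qquad|\rho(x)-\rho(y)|\leq\varepsilon\ \text{ whenever }|x-y|\leq r.$$

\begin{theorem}\label{thm:section}
For each $K\geq1$ there is an $\varepsilon>0$, depending only on $K$, with the following property. For all $n$ and $r$, there are random variables $Z_\mu\sim\mu$, $\mu\in\mathcal D(K,\varepsilon,r)$, on one probability space, such that
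\begin{equation}\label{section}
\EE|Z_\mu-Z_\nu|^2\leq C\,W_2^2(\mu,\nu)\qquad\text{for all }\mu,\nu\in\mathcal D(K,\varepsilon,r).
\end{equation}
The constant $C$ depends only on $K,n,r$. If $r=\infty$, it depends only on $K$.
\end{theorem}

\begin{proof}
Below, $C$ depends only on $K$, tensors carry the Hilbert--Schmidt norm, and $\varepsilon\leq1$.

\emph{1. Reductions.} Let $\pi:\R^n\to[0,1]^n$ replace each coordinate by its distance to $2\Z$. This map is $1$-Lipschitz. We identify $\rho$ with $\rho\circ\pi$, a density on the torus $\R^n/2\Z^n$ with its normalized volume. For $f$ of mean zero, put $\|f\|_{-1}^2=\sum_{\xi\neq0}|\hat f(\xi)|^2/|\xi|^2$. Loeper's inequality \cite{Loeper} for densities bounded by $K$ reads
\begin{equation}\label{loeper}
\|\rho-\rho'\|_{-1}^2\leq K\,W_2^2(\rho,\rho').
\end{equation}
Here it suffices to test against reflection invariant functions and integrate along the displacement interpolation in the cube, whose densities are at most $K$.

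Let $H_s=e^{s\Delta/2}$. The class $\mathcal D=\mathcal D(K,\varepsilon,r)$ is convex and invariant under $H_s$. By weak compactness, it is enough to couple finitely many smooth densities in $\mathcal D$, with marginals as close as we wish to the required ones. Indeed, a diagonal argument then handles a countable dense subset of $\mathcal D$, and \eqref{section} extends the family to $\mathcal D$ by continuity in $L^2$.

\emph{2. The coupling.} Fix a large $T$, a Brownian motion $B$, and an independent point $X_0$ which is uniform on $[0,2)^n$. For a smooth $\rho\in\mathcal D$, write $s=T-t$ and $h=\log H_s\rho$, and solve
$$dX=\nabla h(t,X)\,dt+dB,\qquad0\leq t\leq T.$$
This is the Doob transform of Brownian motion by $H_s\rho$, so its transition kernels are at most $K^2$ times the Brownian ones. On the torus, $X_t$ has density $H_s\rho\cdot H_t(1/H_T\rho)\leq K^2$. For $t=T$, this density tends to $\rho$ as $T\to\infty$. We use the variables $\pi(X_T)$, with the same $X_0$ and $B$ for all $\rho$.

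Let $\rho$ move along a segment in $\mathcal D$ with velocity $f$, the difference of its two smooth endpoints. The derivative of $h$ along the segment is $g=H_sf/H_s\rho$. The derivative $u$ of $X$ solves
\begin{equation}\label{variation}
\dot u=D^2h\,u+\nabla g,\qquad u_0=0.
\end{equation}
By \eqref{loeper}, it suffices to bound $\EE|u_T|^2$ by a constant times $\|f\|_{-1}^2$, uniformly in large $T$.

We have $\partial_th+\frac12\Delta h+\frac12|\nabla h|^2=0$. Differentiating, the operator $\mathcal G=\partial_t+\frac12\Delta+\nabla h\cdot\nabla$ satisfies
$$\mathcal GD^2h=-(D^2h)^2,\qquad\mathcal G\nabla g=-D^2h\,\nabla g.$$
By It\^o's formula, $D^2h\,u+\nabla g$ is a martingale. Hence so is $U=u+s(D^2h\,u+\nabla g)$, with
\begin{equation}\label{martingale}
dU=s\,(D^3h\,u+D^2g)\,dB,\qquad U_T=u_T.
\end{equation}
All coefficients are bounded for fixed $T$, so there is no integrability issue.

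\emph{3. Heat kernel estimates.} Expansion in Hermite polynomials gives the identity
\begin{equation}\label{hermite}
H_s(\phi^2)=\sum_{j\geq0}\frac{s^j}{j!}\,|D^jH_s\phi|^2.
\end{equation}
Put $s_0=\varepsilon^2r^2/(K^2n)\in(0,\infty]$. For $s\leq s_0$, Chebyshev's inequality gives
$$H_s(\rho^2)(x)-(H_s\rho)^2(x)\leq\EE|\rho(x+B_s)-\rho(x)|^2\leq\varepsilon^2+K^2ns/r^2\leq2\varepsilon^2.$$
Define
$$q_s=\sum_{k=1}^3s^{k-1}|D^kH_s\rho|^2,\qquad e_s=\sum_{k=0}^2s^k|D^kH_sf|^2.$$
By \eqref{hermite}, $sq_s\leq12\varepsilon^2$ for $s\leq s_0$. Applying \eqref{hermite} to the components of $D^kH_\sigma\rho$, we also get
$$\int_0^s\sigma^{k-1}H_{s-\sigma}\big(|D^kH_\sigma\rho|^2\big)\,d\sigma=(k-1)!\sum_{j\geq k}\frac{s^j}{j!}|D^jH_s\rho|^2\leq2(k-1)!\,\varepsilon^2.$$
Let $t_0=\max(T-s_0,0)$, and let $\mathcal F_t$ be the natural filtration. The bound on the transition kernels yields
\begin{equation}\label{carleson}
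\EE\Big[\int_t^Tq_{T-t'}(X_{t'})\,dt'\ \Big|\ \mathcal F_t\Big]\leq8K^2\varepsilon^2\qquad\text{for }t\geq t_0.
\end{equation}
For $s\leq s_0$, the chain rule, $H_s\rho\geq1/K$ and $sq_s\leq12\varepsilon^2$ give
\begin{equation}\label{chain}
s|D^2h|\leq C\varepsilon,\qquad s^2|D^3h|^2\leq Cq_s,\qquad s|\nabla g|^2+s^2|D^2g|^2\leq Ce_s.
\end{equation}
Finally, Parseval's identity gives
\begin{equation}\label{parseval}
\int_0^\infty\|e_s\|_{L^1}\,ds=4\|f\|_{-1}^2,\qquad\sup_{s>0}\,s\|e_s\|_{L^1}\leq C\|f\|_{-1}^2.
\end{equation}

\emph{4. Conclusion.} If $\varepsilon$ is small, \eqref{chain} shows that $|u|\leq2|U|+2s|\nabla g|$ on $[t_0,T]$. It follows that the quadratic variation of $U$ grows at a rate at most $C(q_s|U|^2+e_s)$. Let $U^*_t=\sup_{[t_0,t]}|U|^2$, which is increasing and adapted. Integration by parts, \eqref{carleson} and Doob's inequality give
$$\EE\int_{t_0}^Tq_s(X_t)\,U_t^*\,dt\leq8K^2\varepsilon^2\,\EE U_T^*\leq32K^2\varepsilon^2\,\EE|U_T|^2.$$
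Since $X_t$ has density at most $K^2$, \eqref{martingale} and \eqref{parseval} now yield
$$\EE|U_T|^2\leq\EE|U_{t_0}|^2+C\varepsilon^2\,\EE|U_T|^2+C\|f\|_{-1}^2.$$
We fix $\varepsilon$ so small that also $C\varepsilon^2\leq\frac12$. It remains to bound $\EE|U_{t_0}|^2$.

If $r=\infty$, then $t_0=0$ and $U_0=T\nabla g(0,X_0)$. So $\EE|U_0|^2\leq CT\|e_T\|_{L^1}\leq C\|f\|_{-1}^2$.

If $r<\infty$, take $T>s_0$. For $s\geq s_0$, Fourier series give $|D^2h|\leq C'e^{-s}$ and $|\nabla g|\leq C'e^{-s}\|f\|_{-1}$, with $C'=C'(K,n,r)$. Gronwall's inequality in \eqref{variation} bounds $|u_{t_0}|$, and hence $|U_{t_0}|$, by $C''(K,n,r)\|f\|_{-1}$.
\end{proof}

Within this class, Brenier's question has a positive answer up to a constant.

\begin{corollary}\label{cor:graphs}
Let $\mathcal D=\mathcal D(K,\varepsilon,r)$ and $C$ be as in Theorem \ref{thm:section}.
\begin{enumerate}
\item For any number of marginals $\mu^i\in\mathcal D$ and any weights $c_{ij}\geq0$, the optimal value for the cost $\sum c_{ij}|x_i-x_j|^2$ lies between $\sum c_{ij}W_2^2(\mu^i,\mu^j)$ and $C$ times this sum.
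\item Let $\Omega\subset\R^d$ be bounded and open, and let $z\mapsto\mu_z\in\mathcal D$ be a Borel map. Suppose that, for every open $\Omega'$ compactly contained in $\Omega$,
$$\sum_{i=1}^d\liminf_{h\to0}\int_{\Omega'}\frac{W_2^2(\mu_{z+he_i},\mu_z)}{h^2}\,dz\leq M.$$
Then there is a random $Y\in H^1(\Omega;\R^n)$ with $Y(z)\sim\mu_z$ for almost every $z$ and $\EE\int_\Omega|\nabla Y|^2\leq CM$.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first part the lower bound is evident, and the joint law of the $Z_{\mu^i}$ gives the upper bound. For the second, take a jointly measurable version of $Y(z)=Z_{\mu_z}$. By \eqref{section}, its difference quotients in each direction are bounded in $L^2(dz\,d\mathbb P)$ on $\Omega'$, along suitable sequences $h\to0$. Their weak limits are the distributional derivatives of $Y$. The estimate follows from lower semicontinuity of the norm, on letting $\Omega'$ increase to $\Omega$.
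\end{proof}

\section{COUNTEREXAMPLES}

We work in the plane. For $n>2$, multiply the measures below by a fixed compactly supported density in the remaining variables.

\subsection{The dependence on $K$.}

\begin{proposition}\label{prop:sharp}
Let $1<K'<K$. There is a closed curve $\bmu$ of absolutely continuous measures on $\R^2$ which satisfies \eqref{H}, and for which $0<\cW(\bmu)<\infty$ and $\cE^\circ(\bmu)>K'\cW(\bmu)$. The same holds in discrete time for all large $m$.
\end{proposition}

\begin{proof}
Choose a smooth $1$-periodic function $\rho\geq1/K$ with mean $1$ and $H:=\int_0^1\rho^{-1}>K'$. It suffices to take $\rho=1/K$ outside a short interval.

Let $N\geq2H$ be an integer, and let $\Gamma$ be a smooth simple closed curve of length $N$. On a thin closed tube around $\Gamma$, use as coordinates the arclength $x\in\R/N\Z$ and the signed distance $y$ to $\Gamma$. Given $\delta\in(0,1)$, we take the tube so thin that the Euclidean metric is $dy^2+k(x,y)\,dx^2$ with $|k-1|\leq\delta$. Under $\mu_t$, let $y$ be uniform, and let $x$ be independent of $y$ with density $\rho(x-t)/N$. Under $\bar\mu$ the variable $x$ is uniform, so \eqref{H} holds.

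The flow $\dot x=1-1/(H\rho(x-t))$, $\dot y=0$, has the marginals $\mu_t$. Therefore
\begin{equation}\label{Wupper}
\cW(\bmu)\leq(1+\delta)\int_0^1\frac{(\rho-1/H)^2}{\rho}=(1+\delta)\Big(1-\frac1H\Big).
\end{equation}

Now consider a lift of finite action by closed paths. Almost every path stays in the tube, and we lift its coordinate $x(t)$ to $\R$. Put $e=\EE\int_0^1\dot x^2dt$ and $p=\EE[x(1)-x(0)]$. Since $x(1)-x(0)\in N\Z$, we have $|p|\leq e/N$.

Write $\rho$ for $\rho(x(t)-t)$. Then $\EE\rho^{-1}=1$ and $\EE\rho^{-2}=H$ at each time. A primitive of $\rho^{-1}-H$ is $1$-periodic, so $\int_0^1(\rho^{-1}-H)(\dot x-1)\,dt=0$ on almost every path. Taking expectations, we obtain
$$\EE\int_0^1(1-\rho^{-1})\,\dot x\,dt=(H-1)(1-p).$$
As $\EE(1-\rho^{-1})^2=H-1$, the Cauchy--Schwarz inequality gives $e\geq(H-1)(1-p)^2$. Either $e>H$, or $|p|\leq H/N$. In both cases $e\geq(H-1)(1-H/N)^2$, and so
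\begin{equation}\label{Elower}
\cE^\circ(\bmu)\geq(1-\delta)(H-1)(1-H/N)^2.
\end{equation}
The quotient of the right sides of \eqref{Elower} and \eqref{Wupper} tends to $H>K'$ as $N\to\infty$ and $\delta\to0$.

For the last assertion, use Lemma \ref{lem:limit}. The discrete averages of $\rho(x-t)$ converge uniformly to $1$. So \eqref{H} holds for large $m$ if we start from a function $\rho$ with $\min\rho>1/K$.
\end{proof}

Thus for $m=\infty$ and $n\geq2$, the best constant in Theorem \ref{thm:closed} lies between $K$ and $(1+\sqrt K)^2$.

\subsection{The condition \eqref{H}.}

The uniform bound in \eqref{H} cannot be weakened to mutual absolute continuity.

\begin{example}
Take pairwise disjoint closed discs $D_i$, $i\geq1$, shrinking to a point which lies in none of them. Each disc contains smooth simple closed curves of every large length. Carry out the construction of Proposition \ref{prop:sharp} inside $D_i$, with $\delta=\frac12$ and $H\geq2^i+1$. By \eqref{Wupper} and \eqref{Elower}, the resulting curves satisfy $\cW(\bmu_i)\leq\frac32$ and $\cE^\circ(\bmu_i)\geq2^{i-3}$.

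The closed curve $\bmu=\sum_i2^{-i}\bmu_i$ has bounded support and $\cW(\bmu)\leq\frac32$. Its measures are absolutely continuous with respect to Lebesgue measure and to each other. In any lift, almost every path remains in the disc where it starts. Hence
$$\cE^\circ(\bmu)\geq\sum_i2^{-i}\cE^\circ(\bmu_i)=\infty.$$
By Lemma \ref{lem:limit}, for these marginals and $F=Id$, the quantity $mC_m$ tends to infinity, although $m\sum_kW_2^2(\mu^k,\mu^{k+1})$ stays bounded.
\end{example}

\end{document}
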